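# What Does Conditional Vendi Measure with One Output per Prompt?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Vendi is meant to measure within-prompt diversity without repeated generations or clustering. We characterise its bias in that setting, for every prompt kernel, generator and sample size. The prompt Gram matrix defines a random walk on the sample and an overfitting index $\Omega$. If $\mathcal E$ is the Hellinger energy of the generator along this walk and $r$ is the output feature dimension, the bias lies between $\mathcal E-42\Omega$ and $6\mathcal E\log(e^2r/\mathcal E)$. A generator that ignores its prompt attains bias $-\Theta(\Omega)$, and the logarithm is necessary. The proof interpolates a random Gram matrix in a complex strip while removing part of its diagonal. We deduce a necessary and sufficient condition for universal consistency, which Gaussian kernels with suitable bandwidths satisfy under every prompt distribution. We also show that random grouping matches any kernel's bias, and we determine the minimax risk for Lipschitz generators on every prompt geometry, both up to logarithms. Finally, we obtain distribution-free confidence bounds for population diversity and a rule for selecting the kernel.

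## 1 Introduction

A captioned image collection usually holds one image per caption. Within-prompt diversity can then be measured only by comparing outputs at different prompts. Conditional Vendi does this implicitly, by subtracting the entropy of a prompt Gram matrix from that of a joint Gram matrix (Sánchez Giraldo et al., 2014; Jalali et al., 2026).

Anonymous (2026) identifies two opposing failures of this score. Overlapping prompt features add between-prompt variation to it. Removing the overlap drives it to zero when all prompts are distinct. That work recommends repeated sampling or controlled pooling. For continuous prompts it leaves open minimax rates, bandwidth selection and infinite-rank outputs.

We determine when a kernel avoids both failures. The errors have opposite signs, so a lower bound must control their cancellation. Our contributions are:

1. **A two-sided bias law.** Two explicit quantities determine the error up to one logarithm, with no assumption on the prompt kernel, the design or the smoothness of the generator. One of them gives the worst-case underestimate up to universal constants.
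2. **Consistency and its limits.** We characterise the universally consistent kernel sequences, compare every kernel with grouping and find the minimax risk up to logarithms. In $D$ prompt dimensions, no kernel chosen from the prompts improves on $n^{-2/(D+2)}$, even for analytic generators that read one coordinate.
3. **Population inference.** One output per prompt gives an upper confidence bound that can be minimised over kernels. Two outputs give a two-sided interval that shrinks under the consistency criterion.

Logarithms are natural. The letters $c,C$ denote positive universal constants, which we have not optimised.

## 2 Targets and Related Work

Fix $n\ge2$ prompts, with repeats allowed. Let $L_{ij}=\langle\psi_i,\psi_j\rangle$ be any positive semidefinite matrix with unit diagonal, chosen without the outputs. Inner products are linear in their second argument. A generator $Q=(Q_1,\dots,Q_n)$ supplies independent unit feature vectors $\phi_i\sim Q_i$. With $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $S(\rho)=-\operatorname{Tr}\rho\log\rho$, define

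$$\rho_i=\mathbb E\,\phi_i\phi_i^*,\qquad H(Q)=\frac1n\sum_iS(\rho_i),\qquad \widehat G=S\big((K\circ L)/n\big)-S(L/n).$$

Conditional Vendi is $e^{\widehat G}$. We study its bias for the within-prompt target,

$$b_L(Q)=\mathbb E\widehat G-H(Q).$$

For $r\ge2$, let $\mathcal Q_r$ contain all generators with features in a common $r$-dimensional space. Let $U_r$ draw uniformly from $r$ orthonormal features at every prompt. For iid pairs $(Y_i,X_i)$ on standard Borel spaces, with measurable features in a separable Hilbert space, we write $H_{\rm post}=\mathbb ES(\rho_Y)$ and $\rho_A=\mathbb E\rho_Y$.

Changing one output changes $\widehat G$ by at most $(1+\log n)/n$, by the mixture argument of Anonymous (2026, Proposition D.2). The bounded-difference inequalities give

$$\mathbb E|\widehat G-\mathbb E\widehat G|\le\frac{1+\log n}{2\sqrt n},\qquad \Pr(|\widehat G-\mathbb E\widehat G|>t)\le2e^{-2nt^2/(1+\log n)^2}.\tag{1}$$

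These bounds hold for every kernel, so it remains to understand the bias.

**Relation to earlier results.** Jalali et al. (2026) bound the distance from $\widehat G$ to its own population value $G$, using the product of the two feature dimensions. Wu & Farnia (2026) show that $\widehat G$ underestimates $G$ on average. Anonymous (2026) bounds $G-H_{\rm post}$ above without using the outputs, and below through disjoint pairs of prompts. Those bounds do not match in general, and that paper's sampling bounds concern grouped scores.

Bach (2022) relates kernel entropy to Shannon entropy through a smoothing measurement. His estimation bound for a single entropy already involves integrated squared leverage. Our walk is the transition law of a rotated Petz measurement, and we build on the interpolation method of Junge et al. (2018) and Sutter et al. (2017). The new steps are to interpolate the random sample and to correct its diagonal analytically. Our consistency criterion parallels Stone's (1977) theorem for local averaging. For finite output alphabets, Bulinski & Kozhevin (2018) analyse a nearest-neighbour estimator of conditional entropy.

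## 3 A two-sided law for the bias

Let $R(s)=L(L+sI)^{-1}$ be the hat matrix of kernel ridge regression, and let $h_i(s)=R_{ii}(s)$ be the leverage of prompt $i$. Define

$$W_{ij}=\int_0^\infty|R_{ij}(s)|^2\,ds.\tag{2}$$

This matrix is symmetric and nonnegative. Its rows sum to one because $\int_0^\infty R(s)^2ds=L$. It therefore defines a random walk on the prompts, with mean holding probability $\delta=\operatorname{Tr}W/n$. The *energy* and the *overfitting index* are

$$\mathcal E_L(Q)=\frac1{2n}\sum_{i,j}W_{ij}\|\sqrt{\rho_i}-\sqrt{\rho_j}\|_2^2,\qquad \Omega_r(L)=\frac1n\sum_i\int_0^\infty\min\{h_i(s),\,rh_i(s)^2\}\,ds.\tag{3}$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We have $0\le\mathcal E\le1$ and $\delta\le\Omega_r\le r\delta$. Put $F_r(x)=6x\log(e^2r/x)$ on $[0,1]$, and $F_r(x)=F_r(1)$ for $x>1$. This function is concave and nondecreasing.

**Theorem 3.1** (Two-sided bias law)**.** *For every $L$ and every $Q\in\mathcal Q_r$,*

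$$\mathcal E_L(Q)-42\,\Omega_r(L)\ \le\ b_L(Q)\ \le\ F_r\big(\mathcal E_L(Q)\big).\tag{4}$$

*The uniform generator satisfies*

$$b_L(U_r)\le-\Omega_r(L)/16.\tag{5}$$

*If every $\rho_i$ has rank at most $r_0\ge1$, then in any ambient dimension*

$$b_L(Q)\ge-\log\big(1-\mathcal E_L(Q)+(r_0-1)\delta\big).\tag{6}$$

In particular, the largest expected underestimate over $\mathcal Q_r$ lies between $\Omega_r/16$ and $42\Omega_r$.

The upper bound follows by measuring the prompt features. For the lower bounds, we embed $(K\circ L)/n$ in a matrix function on a complex strip. On one boundary its trace norm is at most one. On the other, its averaged squared Hilbert–Schmidt norm has off-diagonal part exactly $1-\mathcal E-\delta$. An analytic correction reduces the diagonal part to $O(\Omega_r)$. Appendix A gives the proof.

**When is the score accurate?** A kernel can be unbiased for one generator through accidental cancellation. Testing it also on $U_r$ excludes this. Write $\operatorname{err}_L(Q)=|b_L(Q)|+|b_L(U_r)|$.

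**Corollary 3.2** (Error of an individual kernel)**.** *For every $L$ and $Q\in\mathcal Q_r$,*

$$\frac{\mathcal E_L(Q)+\Omega_r(L)}{688}\ \le\ \operatorname{err}_L(Q)\ \le\ F_r(\mathcal E_L(Q))+84\,\Omega_r(L).$$

*Proof.* Equations (4) and (5) give $\Omega_r\le16|b_L(U_r)|$ and $\mathcal E\le|b_L(Q)|+42\Omega_r$. For the upper bound, apply (4) to both generators and use $\mathcal E_L(U_r)=0$. □

**Sharpness.** Let all entries of $L$ equal one. Take deterministic orthonormal outputs with frequencies $p_1,\dots,p_r$. The bias is the Shannon entropy of $p$, and $\mathcal E=1-\sum_xp_x^2$. Uniform frequencies give equality in (6) with $r_0=1$. Frequencies $(1-q,\frac q{r-1},\dots,\frac q{r-1})$ with $q\le1/2$ give $\mathcal E\le2q$ and bias at least $q\log((r-1)/q)$. Thus $F_r$ has the optimal order in both variables.

**Two special cases.** For two prompts with absolute overlap $u$, direct integration gives $2W_{12}=1-(1-u^2)\operatorname{atanh}(u)/u$. This is the overlap coefficient of Anonymous (2026, Theorem 3.2).

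For a partition $\Pi$, let $L_\Pi$ indicate membership in a common cell. Then $\widehat G$ is the size-weighted grouped log-Vendi score. In a cell of size $k$ we have $W_{ij}=1/k$ and $h_i(s)=1/(k+s)$, so the integral in (3) equals

$$\gamma_r(k)=\begin{cases}r/k,&k\ge r,\\1+\log(r/k),&k<r.\end{cases}\tag{7}$$

For $k$ iid draws per cell, (6) recovers the allowance $\log(1+(r-1)/k)$ of the same paper.

## 4 Random grouping matches every kernel

A smooth prompt kernel spares the evaluator a clustering step. Theorem 3.1 limits the statistical benefit of doing so.

**Theorem 4.1** (Reduction to grouped scoring)**.** *For every $L$ and $r$ there is a random partition $\Pi$ of the prompts, whose law depends only on $(L,r)$, such that*

$$\mathbb E_\Pi|b_{L_\Pi}(Q)|\le C\,F_r\big(\operatorname{err}_L(Q)\big)\qquad\text{for all }Q\in\mathcal Q_r.$$

Consider any class of generators containing $U_r$. If some kernel has absolute bias at most $\varepsilon\le1$ throughout the class, then random grouping has mean absolute bias $O(\varepsilon\log(r/\varepsilon))$ throughout it. The proof shows that a walk with small $\Omega_r$ must leave small sets. It then applies the facility-location greedy rule of Mettu & Plaxton (2003) and convex separation (Appendix B).

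## 5 Consistency and optimal rates

Let $Y_1,Y_2,\dots$ be iid from a fixed law $P$. Let $L_n$ be any measurable choice of Gram matrix based on $Y_1,\dots,Y_n$, with walk $W^{(n)}$ and mean holding probability $\delta_n$.

**Theorem 5.1** (Criterion for universal consistency)**.** *The following are equivalent.*

*(a) $\mathbb E|\widehat G_n-H_{\rm post}|\to0$ for every unit output feature map and every conditional law with $S(\rho_A)<\infty$.*

*(b) $\mathbb E\delta_n\to0$ and, for every Borel set $E$,*

$$\mathbb E\,\frac1n\sum_{i,j}W^{(n)}_{ij}\,\mathbf 1\{Y_i\in E,\ Y_j\notin E\}\longrightarrow0.$$

The walk must almost always move, yet almost never cross the boundary of a fixed set. Neither finite output rank nor continuity of $y\mapsto\rho_y$ is required.

**Corollary 5.2** (Gaussian kernels)**.** *For every law $P$ on $\mathbb R^D$, the Gaussian kernel of bandwidth $\sigma_n$ satisfies (a) whenever $\sigma_n\to0$ and $n\sigma_n^D\to\infty$.*

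Sharpening a fixed Gaussian kernel by an entrywise power is therefore consistent with one output per prompt, provided that the power diverges and is $o(n^{2/D})$. Appendix C proves both statements.

**How well can any estimator do?** Return to fixed prompts, equipped with any pseudometric $d_{ij}$. Let $\mathcal L$ contain the generators in $\mathcal Q_r$ with $\|\sqrt{\rho_i}-\sqrt{\rho_j}\|_2\le d_{ij}$ for all $i,j$. With $N_i(a)=|\{j:d_{ij}\le a\}|$, set

$$a_i=\min\big\{a\ge0:a^2\ge\min(1,r/N_i(a))\big\},\qquad\Phi=\frac1n\sum_ia_i^2,\qquad\ell=\log(nr).$$

**Theorem 5.3** (Minimax risk on every prompt geometry)**.** *With $T$ ranging over all estimators,*

$$c\Big(\frac{\Phi}{\ell^6}+\frac1{\sqrt n}\Big)\le\inf_T\sup_{Q\in\mathcal L}\mathbb E|T-H(Q)|\le\inf_L\sup_{Q\in\mathcal L}\mathbb E|\widehat G-H(Q)|\le C\ell\Big(\Phi+\frac1{\sqrt n}\Big).$$

For a regular grid in $[0,1]^D$, with $d_{ij}=|y_i-y_j|^\beta$, $0<\beta\le1$ and $r\le n$, the quantity $\Phi$ has order $(r/n)^{2\beta/(2\beta+D)}$ at fixed $D$. Conditional Vendi with a suitable kernel is thus nearly optimal up to smoothness one. Its rate improves no further.

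**Theorem 5.4** (A barrier for all prompt kernels)**.** *Let the prompts be iid uniform on $[0,1]^D$, and choose $L_n$ from them by any measurable rule. Consider $U_2$ and the $D$ deterministic generators $\phi=(\cos y^{(k)},\sin y^{(k)})$, where $y^{(k)}$ is the $k$th coordinate. At least one of these has*

$$\mathbb E|\widehat G_n-H_{\rm post}|\ge c\,n^{-2/(D+2)}.$$

The constant does not depend on $D$. Accuracy $\varepsilon$ on these $D+1$ generators therefore needs $(c/\varepsilon)^{(D+2)/2}$ samples. Both proofs are in Appendix D.

## 6 Population bounds and an evaluation protocol

Fix the prompts and candidate kernels $L_1,\dots,L_J$. Before generating outputs, compute

$$\kappa_j=\min\{42\Omega_r(L_j),\ \log(1+(r-1)\delta(L_j))\},\qquad t_J=(1+\log n)\sqrt{\frac{\log(2J/\alpha)}{2n}}.$$

**Corollary 6.1** (Upper bound and kernel selection)**.** *Let $T=\min_j(\widehat G_{L_j}+\kappa_j)$. For every $Q\in\mathcal Q_r$, with probability at least $1-\alpha$,*

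$$-t_J\le T-H(Q)\le t_J+\min_j\{F_r(\mathcal E_{L_j}(Q))+\kappa_j\}.$$

*Proof.* Combine (1), (4) and (6) with a union bound. □

Thus $T+t_J$ is an upper confidence bound. By Corollary 3.2, the error of $T$ is at most $t_J+C\min_jF_r(\operatorname{err}_{L_j}(Q))$ on the same event. No smoothness level needs to be known. Because this selection uses the outputs, Theorem 5.4 does not apply to it.

A useful lower confidence bound needs more data. At distinct prompts, any law of the sample is a mixture of laws produced by deterministic generators, all with $H=0$. A second independent output $\phi_i'$ at each prompt removes this obstruction. Related phenomena appear in Barber (2020) and Johnson et al. (2024). For one kernel $L$ with penalty $\kappa$, put

$$\widehat e=\frac2n\sum_i\Big(|\langle\phi_i,\phi_i'\rangle|^2-\sum_jW_{ij}|\langle\phi_i,\phi_j'\rangle|^2\Big),\qquad\bar e=\max\Big\{0,\ \widehat e+4\sqrt{\log(1/\alpha)/n}\Big\}.$$

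**Corollary 6.2** (Two outputs per prompt)**.** *For every $Q\in\mathcal Q_r$, with probability at least $1-2\alpha$,*

$$\widehat G-t_1-F_r\big(\tfrac12\sqrt{r\bar e}\big)\le H(Q)\le\widehat G+t_1+\kappa.$$

*For iid prompts, fixed $r$ and a fixed conditional law, the width tends to zero in probability under condition (b) of Theorem 5.1.*

Disjoint intervals certify a ranking of two generators on the given prompts. The proof is in Appendix C.3.

## 7 Discussion and Limitations

Up to a logarithm, Conditional Vendi has the errors of a local average along the walk $W$. This accounts for its consistency and for its dependence on prompt dimension. Both $W$ and $\Omega_r$ can be computed before any output is generated.

We treat the untruncated order-one score with independent outputs. The finite-sample bounds require a known rank or dimension bound. Their constants are conservative, and we report no experiments. Theorem 4.1 asserts existence only, and we do not know whether its logarithm is needed. The logarithmic gap in Theorem 5.3 also remains open.

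## A Proof of the bias law

### A.1 Spectral identities

Work on the span of the prompt features. There $M=\sum_i\psi_i\psi_i^*$ is invertible. Put $\rho_B=M/n$ and $\widehat\rho_{AB}=n^{-1}\sum_i\phi_i\phi_i^*\otimes\psi_i\psi_i^*$. Then

$$\widehat G=S(\widehat\rho_{AB})-S(\rho_B),\qquad R_{ij}(s)=\langle\psi_i,(M+s)^{-1}\psi_j\rangle,\qquad h_i(s)=\int\frac{d\nu_i(\lambda)}{\lambda+s},$$

where $\nu_i$ is the spectral probability measure of $M$ at $\psi_i$. Hence $h_i$ decreases, $sh_i(s)$ increases, and $h_i(s)\le\min(1,1/s)$. Write $\Omega_{r,i}$ for the $i$th integral in (3).

Let $\beta_0(t)=\pi/(2\cosh\pi t+2)$, a probability density on $\mathbb R$. Lemma 3.4 of Sutter et al. (2017) gives, for $\lambda,\mu>0$,

$$\int\beta_0(t)\lambda^{-(1+\mathrm it)/2}\mu^{-(1-\mathrm it)/2}dt=\int_0^\infty\frac{ds}{(\lambda+s)(\mu+s)}.$$

Consequently every finitely supported complex measure $m$ on $(0,\infty)$ satisfies

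$$\int\beta_0(t)\Big|\int\lambda^{-(1+\mathrm it)/2}dm(\lambda)\Big|^2dt=\int_0^\infty\Big|\int\frac{dm(\lambda)}{\lambda+s}\Big|^2ds.\tag{8}$$

We also use Hirschman's inequality, the scalar case of their Theorem 3.1. If $f$ is entire and bounded on $0\le\operatorname{Re}\zeta\le1$, then for $0<\theta<1$,

$$\log|f(\theta)|\le\int P_\theta^-(t)\log|f(\mathrm it)|\,dt+\int P_\theta^+(t)\log|f(1+\mathrm it)|\,dt.\tag{9}$$

Here $P_\theta^\pm(t)=\sin\pi\theta/(2\cosh\pi t\pm2\cos\pi\theta)$, and $\int P^+_\theta=\theta$.

### A.2 The lower bounds

Take all operator powers and logarithms on the support. Almost surely $\phi_i$ lies in the support of $\rho_i$. The variable $\widehat H=-n^{-1}\sum_i\langle\phi_i,(\log\rho_i)\phi_i\rangle$ has mean $H(Q)$. Define

$$v_j(\zeta)=n^{-1/2}(\rho_j\otimes\rho_B)^{-\zeta/4}(\phi_j\otimes\psi_j),\qquad\Gamma_{ij}(\zeta)=\langle v_i(\bar\zeta),v_j(\zeta)\rangle.$$

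Explicitly,

$$\Gamma_{ij}(\zeta)=n^{\zeta/2-1}\langle\psi_i,M^{-\zeta/2}\psi_j\rangle\,\langle\phi_i,\rho_i^{-\zeta/4}\rho_j^{-\zeta/4}\phi_j\rangle.\tag{10}$$

This matrix is entire and bounded on the strip. It is positive semidefinite for real $\zeta$, and $\Gamma_0:=\Gamma(0)=(K\circ L)/n$.

**Lemma A.1** (Interpolation with a correction)**.** *Let $\Lambda$ be an entire matrix function, bounded on the strip, with $\Lambda(0)=\Lambda'(0)=0$. Then*

$$\widehat H-\widehat G\le\frac2\pi\int\frac{\|\Lambda(\mathrm it)\|_1}{t^2}\,dt+\log\int\beta_0(t)\,\|(\Gamma-\Lambda)(1+\mathrm it)\|_2^2\,dt.$$

*Proof.* Set $f(\zeta)=\operatorname{Tr}[\Gamma_0^{\zeta/2}(\Gamma-\Lambda)(\zeta)]$, so that $f(0)=1$. Let $P$ project onto the support of $\Gamma_0$. The function $\operatorname{Tr}[(I-P)\Gamma(\zeta)]$ is nonnegative on the real line and vanishes at zero. Its derivative there is therefore zero, and

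$$f'(0)=-\tfrac12S(\Gamma_0)+\operatorname{Tr}\Gamma'(0)=-\tfrac12S(\Gamma_0)+\tfrac12\big(\widehat H+S(\rho_B)\big)=\tfrac12(\widehat H-\widehat G).$$

Since $\|v_j(\pm\mathrm it)\|^2=1/n$, the matrix $\Gamma(\mathrm it)$ is a product of two operators of Hilbert–Schmidt norm one. Thus $\|\Gamma(\mathrm it)\|_1\le1$ and $\log|f(\mathrm it)|\le\|\Lambda(\mathrm it)\|_1$. On the other boundary, Cauchy–Schwarz and $\operatorname{Tr}\Gamma_0=1$ give $|f(1+\mathrm it)|\le\|(\Gamma-\Lambda)(1+\mathrm it)\|_2$.

Insert these bounds in (9). Using $P_\theta^-(t)\le\theta/(\pi t^2)$ and Jensen's inequality,

$$\frac{\log|f(\theta)|}\theta\le\frac1\pi\int\frac{\|\Lambda(\mathrm it)\|_1}{t^2}dt+\frac12\log\int\frac{P_\theta^+(t)}\theta\|(\Gamma-\Lambda)(1+\mathrm it)\|_2^2dt.$$

As $\theta\downarrow0$, the left side tends to $f'(0)$. The densities $P_\theta^+/\theta$ converge to $\beta_0$ and are eventually dominated by $\pi/(2\cosh\pi t)$. □

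**Off-diagonal entries.** Let $\zeta=1+\mathrm it$ and $T_i=\rho_i^{-\zeta/4}$. For $i\ne j$, independence gives

$$\mathbb E|\langle\phi_i,T_iT_j\phi_j\rangle|^2=\operatorname{Tr}\big[(T_i^*\rho_iT_i)(T_j\rho_jT_j^*)\big]=\operatorname{Tr}\sqrt{\rho_i}\sqrt{\rho_j}.$$

This does not depend on $t$. Equations (8) and (10) therefore yield

$$\mathbb E\int\beta_0(t)\sum_{i\ne j}|\Gamma_{ij}(1+\mathrm it)|^2dt=\frac1n\sum_{i\ne j}W_{ij}\operatorname{Tr}\sqrt{\rho_i}\sqrt{\rho_j}=1-\mathcal E-\delta.\tag{11}$$

**Diagonal entries.** On the same boundary,

$$\mathbb E|\langle\phi_i,\rho_i^{-\zeta/2}\phi_i\rangle|^2\le\mathbb E\langle\phi_i,\rho_i^{-1}\phi_i\rangle=\operatorname{rank}\rho_i.\tag{12}$$

By (8), the uncorrected diagonal contributes at most $r_0\delta$. Lemma A.1 with $\Lambda=0$, followed by expectation and Jensen's inequality, proves (6).

**The correction.** If $h_i(0+)>1/r$, define $\tau_i$ by $h_i(\tau_i)=1/r$. Otherwise put $\tau_i=0$, so that the integrals over $\lambda<\tau_i$ below vanish. Then $\Omega_{r,i}=x_i+y_i$, where

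$$x_i=\int_0^{\tau_i}h_i(s)\,ds\ge\frac{\tau_i}r,\qquad y_i=r\int_{\tau_i}^\infty h_i(s)^2ds.$$

Let $\Lambda$ be diagonal, with

$$\Lambda_{ii}(\zeta)=n^{\zeta/2-1}\langle\phi_i,\rho_i^{-\zeta/2}\phi_i\rangle\int_{\lambda<\tau_i}\lambda^{-\zeta/2}\big(1-(\lambda/\tau_i)^{\zeta/2}\big)^2d\nu_i(\lambda).$$

The square supplies the required double zero. At $\zeta=\mathrm it$ its modulus is $4\sin^2(tu/4)$, where $u=\log(\tau_i/\lambda)$. Since $\int4\sin^2(tu/4)t^{-2}dt=\pi u$,

$$\frac2\pi\int\frac{\|\Lambda(\mathrm it)\|_1}{t^2}dt\le\frac2n\sum_i\int\log(1+\tau_i/\lambda)\,d\nu_i=\frac2n\sum_ix_i\le2\Omega_r.\tag{13}$$

At $\zeta=1+\mathrm it$, the corrected diagonal entry is $n^{\zeta/2-1}\langle\phi_i,\rho_i^{-\zeta/2}\phi_i\rangle(p_i+q_i)$. Here, with $w=(\lambda/\tau_i)^{\zeta/2}$,

$$p_i=\int_{\lambda\ge\tau_i}\lambda^{-\zeta/2}d\nu_i,\qquad q_i=\int_{\lambda<\tau_i}\lambda^{-\zeta/2}w(2-w)\,d\nu_i.$$

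For $\lambda\ge\tau_i$ we have $1/(\lambda+s)\le2/(\lambda+s+\tau_i)$. Thus (8) gives $r\int\beta_0|p_i|^2\le4y_i$.

The integrand of $q_i$ has modulus at most $3\tau_i^{-1/2}$. Also $\nu_i(\lambda<\tau_i)\le2\tau_ih_i(\tau_i)=2\tau_i/r$. Hence $r|q_i|^2\le36\tau_i/r\le36x_i$, and

$$r\int\beta_0|p_i+q_i|^2\le(2\sqrt{y_i}+6\sqrt{x_i})^2\le40\,\Omega_{r,i}.$$

Combining this with (11)–(13) in Lemma A.1 gives

$$-b_L(Q)\le2\Omega_r+\log(1-\mathcal E+40\Omega_r)\le42\Omega_r-\mathcal E.\qquad\square$$

### A.3 The upper bound

For positive operators put $\widetilde D(\rho\|\sigma)=\operatorname{Tr}[\rho\log\rho-\rho\log\sigma-\rho+\sigma]\ge0$. Let $G=S(\mathbb E\widehat\rho_{AB})-S(\rho_B)$. Concavity gives $\mathbb E\widehat G\le G$, so it suffices to prove

$$G-H(Q)\le F_r(\mathcal E).\tag{14}$$

The operators $E_j=\int_0^\infty(M+s)^{-1}\psi_j\psi_j^*(M+s)^{-1}ds$ are positive, sum to the identity and satisfy $\langle\psi_i,E_j\psi_i\rangle=W_{ij}$. Measuring $B$ with them cannot decrease conditional entropy. With $\bar\rho_j=\sum_iW_{ij}\rho_i$ and any positive definite $\sigma_j$, this gives

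$$G-H(Q)\le\frac1n\sum_jS(\bar\rho_j)-H(Q)=\frac1n\sum_{i,j}W_{ij}\widetilde D(\rho_i\|\sigma_j)-\frac1n\sum_j\widetilde D(\bar\rho_j\|\sigma_j).\tag{15}$$

We use a standard comparison with Hellinger distance (cf. Birgé & Massart, 1998):

$$x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2.$$

To check it, put $u=\sqrt x$. For $u\le1$ it follows from $\log v\ge(v-1)-(v-1)^2/2$ at $v=1/u$. For $u\ge1$ it reads $\log u\le(u-1)(3u-1)/(4u-2)$. The two sides agree at one, and the right side minus the left has derivative $(u-1)^2(3u-1)/(u(2u-1)^2)\ge0$.

Choose $\sigma_j=\rho_j+\varepsilon I/r$, with $\varepsilon>0$ and $\mathcal E\le\varepsilon\le1$. Let $(\lambda_a,e_a)$ and $(\mu_b,f_b)$ be the eigenpairs of $\rho_i$ and $\sigma_j$. Since $\lambda_a/\mu_b\le r/\varepsilon$,

$$\widetilde D(\rho_i\|\sigma_j)=\sum_{a,b}|\langle e_a,f_b\rangle|^2\Big(\lambda_a\log\frac{\lambda_a}{\mu_b}-\lambda_a+\mu_b\Big)\le\log\frac{e^2r}\varepsilon\,\|\sqrt{\rho_i}-\sqrt{\sigma_j}\|_2^2.$$

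Moreover $\|\sqrt{\rho_j}-\sqrt{\sigma_j}\|_2^2\le\varepsilon$. The triangle inequality gives

$$\frac1n\sum_{i,j}W_{ij}\|\sqrt{\rho_i}-\sqrt{\sigma_j}\|_2^2\le(\sqrt{2\mathcal E}+\sqrt\varepsilon)^2\le6\varepsilon.$$

Discard the last term of (15) and let $\varepsilon\to\mathcal E$. This proves (14). □

### A.4 The uniform generator

Let $X_1,\dots,X_n$ be the independent uniform labels. The mean joint state is $\bar\omega=(I/r)\otimes\rho_B$. Independence and strong subadditivity give

$$-b_L(U_r)=S(\bar\omega)-\mathbb ES(\widehat\rho_{AB})=I(X_1\cdots X_n:AB)\ge\sum_iI(X_i:AB).$$

The term $I(X_i:AB)$ is the average relative entropy from $\mathbb E[\widehat\rho_{AB}\mid X_i=x]$ to $\bar\omega$. Both states are block diagonal in the output label. Their $x$th blocks are $(M+(r-1)\psi_i\psi_i^*)/(nr)$ and $M/(nr)$. Every block contributes a nonnegative $\widetilde D$, so

$$I(X_i:AB)\ge\frac1{nr}\widetilde D\big(M+(r-1)\psi_i\psi_i^*\,\|\,M\big).$$

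The resolvent formula for the logarithm and the Sherman–Morrison identity give

$$\frac d{dt}\widetilde D(M+t\psi_i\psi_i^*\|M)=\langle\psi_i,[\log(M+t\psi_i\psi_i^*)-\log M]\psi_i\rangle=\int_0^\infty\Big(h_i-\frac{h_i}{1+th_i}\Big)ds.$$

The divergence therefore equals $\int_0^\infty[th_i-\log(1+th_i)]\,ds$. Use $x-\log(1+x)\ge\frac14\min(x,x^2)$ and $t=r-1\ge r/2$. This gives $I(X_i:AB)\ge\Omega_{r,i}/(16n)$, and summation proves (5). □

## B From kernels to partitions

**Lemma B.1** (A confined walk has large leverage)**.** *If $\sum_{j\in I}W_{ij}\ge1/2$ for a set $I$ of size $k$, then $\Omega_{r,i}\ge\gamma_r(k)/256$.*

*Proof.* We have $\int_0^T\sum_j|R_{ij}(s)|^2ds=Th_i(T)$ and $|R_{ij}(s)|^2\le h_i(s)h_j(s)\le s^{-2}$. Hence, for every set $I$ and every $T>0$,

$$\sum_{j\in I}W_{ij}\le Th_i(T)+|I|/T.\tag{16}$$

Taking $T=4k$ gives $Th_i(T)\ge1/4$. Monotonicity of $h_i(s)$ and $sh_i(s)$ now gives $h_i(s)\ge1/(4\max(s,4k))\ge1/(16(k+s))$. Integrate and use (7). □

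**Lemma B.2** (Greedy partition)**.** *Let $d$ be a pseudometric on $\{1,\dots,n\}$, and let $g\ge0$ be nonincreasing. Put $a_i=\min\{a\ge0:a^2\ge g(N_i(a))\}$. There is a partition, with one centre per cell, in which every $i$ lies within $2a_i$ of its centre and has cell size $k_i$ with $g(k_i)\le4a_i^2$.*

*Proof.* The minimum exists because $N_i$ is right-continuous. Visit the points in nondecreasing order of $a_i$. Make $i$ a centre if its distance from every earlier centre exceeds $2a_i$. Afterwards assign each point to a nearest centre.

Distinct centres $z,z'$ satisfy $d_{zz'}>2\max(a_z,a_{z'})$. The cell of $z$ therefore contains its closed ball of radius $a_z$, so its size $k$ satisfies $g(k)\le a_z^2$.

Every $i$ has a centre $z'$ with $a_{z'}\le a_i$ and $d_{iz'}\le2a_i$. Its assigned centre $z$ is at least as close. Either $z=z'$, or $2a_z<d_{zz'}\le4a_i$. In both cases $a_z\le2a_i$. □

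**Proof of Theorem 4.1.** Write $W_\Pi$ for the walk of $L_\Pi$. We claim that some random partition satisfies

$$\mathbb E(I-W_\Pi)\preceq32(I-W),\qquad\mathbb E\,\Omega_r(L_\Pi)\le2048\,\Omega_r(L).\tag{17}$$

The pairs that dominate a convex combination of the finitely many pairs $(I-W_\Pi,\Omega_r(L_\Pi))$ form a closed convex set. If (17) fails, separation gives a real matrix $Z\succeq0$ and $\lambda\ge0$ such that, for every partition,

$$\operatorname{Tr}Z(I-W_\Pi)+\lambda n\Omega_r(L_\Pi)>32\operatorname{Tr}Z(I-W)+2048\lambda n\Omega_r(L).\tag{18}$$

Write $Z_{ij}=\langle f_i,f_j\rangle$ and $m_i=\sum_jW_{ij}\|f_i-f_j\|^2$, so that $\sum_im_i=2\operatorname{Tr}Z(I-W)$. Apply Lemma B.2 with $d_{ij}=\|f_i-f_j\|$ and $g=\lambda\gamma_r$.

By Markov's inequality, the ball of radius $\sqrt{2m_i}$ about $i$ carries at least half of row $i$ of $W$. Lemma B.1 and the definition of $a_i$ give

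$$a_i^2\le2m_i+g\big(N_i(\sqrt{2m_i})\big)\le2m_i+256\lambda\Omega_{r,i}.$$

The quantity $\operatorname{Tr}Z(I-W_\Pi)$ is the sum of squared distances to the cell means. It is at most the corresponding sum for the centres. For the greedy partition, the left side of (18) is thus at most $8\sum_ia_i^2$, which is at most the right side. This contradiction proves (17).

The matrix inequality in (17) gives $\mathbb E\,\mathcal E_{L_\Pi}(Q)\le32\mathcal E_L(Q)$ for every $Q$. By (4) and concavity,

$$\mathbb E|b_{L_\Pi}(Q)|\le F_r(32\mathcal E_L(Q))+C\Omega_r(L).$$

Apply Corollary 3.2 and $F_r(Cx)\le CF_r(x)$ for $C\ge1$. Finally, $\operatorname{err}_L(Q)\le2\log r$, and $x\le F_r(x)$ on $[0,2\log r]$. □

## C Consistency and confidence intervals

### C.1 Proof of Theorem 5.1

**Necessity.** Apply (5) to $U_2$, conditionally on the prompts. Since $\Omega_2\ge\delta$, statement (a) forces $\mathbb E\delta_n\to0$. Next take $X=\mathbf 1_E(Y)$ with two orthogonal features. Its target is zero, and its energy is twice the normalised crossing sum in (b). Equation (6) with $r_0=1$ gives $\widehat G_n\ge\mathcal E$, which proves the second condition.

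**Sufficiency in dimension $r$.** Approximate $f(y)=\sqrt{\rho_y}$ in $L^2(P)$ by a simple function $f_0$. Extend the energy in (3) to Hilbert-valued functions. Condition (b) gives $\mathbb E\mathcal E(f_0)\to0$. Double stochasticity gives

$$\mathbb E\mathcal E(f)\le2\,\mathbb E\mathcal E(f_0)+4\,\mathbb E\|f(Y)-f_0(Y)\|_2^2.$$

Hence $\mathbb E\mathcal E(f)\to0$. By (4), the bias conditional on the prompts has mean absolute value at most $F_r(\mathbb E\mathcal E)+42r\,\mathbb E\delta_n\to0$. Equation (1) and the law of large numbers for $S(\rho_{Y_i})$ complete this case.

**Infinite rank.** Let $P_m$ project onto the first $m$ eigenvectors of $\rho_A$, and adjoin a new unit vector $e$ orthogonal to the feature space. The map

$$\phi\longmapsto P_m\phi\otimes e+e\otimes(I-P_m)\phi$$

is an isometry into $A'\otimes A''$, where $\dim A'=m+1$. The $A''$ marginal of $\rho_A$ has the tail eigenvalues of $\rho_A$ together with $\operatorname{Tr}P_m\rho_A$. Its entropy $s_m$ tends to zero because $S(\rho_A)<\infty$.

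By subadditivity and Araki–Lieb, discarding $A''$ changes an entropy by at most the entropy of the discarded marginal. Concavity then shows that it changes $\widehat G_n$ by at most $s_m$ in mean absolute value, and $H_{\rm post}$ by at most $s_m$.

The reduced sample states are mixed. Decompose each at random into a pure state with the same mean. Conditionally on the prompts, concavity places the expected reduced score between two quantities: the expected score of these pure states, and the score $G$ of their conditional means. Equations (4) and (14) bound these in dimension $m+1$. The preceding argument makes the conditional bias of the reduced score vanish in mean. Using (1) for the original score, we obtain $\limsup_n\mathbb E|\widehat G_n-H_{\rm post}|\le2s_m$. Let $m\to\infty$. □

### C.2 Proof of Corollary 5.2

Realise $\exp(-|y-z|^2/(2\sigma_n^2))$ by taking $\psi_y\in L^2(\mathbb R^D)$ to be the square root of the $N(y,\sigma_n^2I/4)$ density.

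Fix a Borel set $E$ and a continuous $g:\mathbb R^D\to[0,1]$. Multiplication by $g$ and $1-g$ is a binary measurement on the prompt features. Use its outcome to guess $X=\mathbf 1_E(Y)$ at a uniformly chosen sample index. Let $p_n$ be the error probability given the prompts. Equation (6), data processing and Fano's inequality give $\mathcal E\le\widehat G_n\le H_{\rm bin}(p_n)$, where $H_{\rm bin}$ is binary entropy. For a standard Gaussian vector $\xi$,

$$\mathbb Ep_n=\mathbb E|\mathbf 1_E(Y)-g(Y+\sigma_n\xi/2)|\longrightarrow\mathbb E|\mathbf 1_E(Y)-g(Y)|.$$

The choice of $g$ makes this limit arbitrarily small. Concavity of $H_{\rm bin}$ proves the crossing condition.

Let $V$ be a subspace of dimension at most $N$. The eigenvalues of $M$ after the first $N$ sum to at most $\sum_i\operatorname{dist}(\psi_i,V)^2$. Applying (16) with $I=\{i\}$ gives

$$\delta_n\le\frac1T+\frac Tn\operatorname{Tr}R(T)\le\frac1T+\frac{TN}n+\frac1n\sum_i\operatorname{dist}(\psi_i,V)^2.$$

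Let $V$ be spanned by the features of a grid of mesh $\varepsilon\sigma_n$ in $[-a,a]^D$. Then $N=O(\sigma_n^{-D})=o(n)$, and each prompt in the cube has $\operatorname{dist}(\psi_i,V)^2\le D\varepsilon^2$. Thus

$$\limsup_n\mathbb E\delta_n\le1/T+D\varepsilon^2+P(\|Y\|_\infty>a),$$

which can be made arbitrarily small. □

### C.3 Proof of Corollary 6.2

The mean of $\widehat e$ is $e_*=n^{-1}\sum_{i,j}W_{ij}\|\rho_i-\rho_j\|_2^2$. Each of the $2n$ outputs changes $\widehat e$ by at most $4/n$. McDiarmid's inequality gives $e_*\le\bar e$ with probability at least $1-\alpha$.

The Powers–Størmer inequality gives $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1\le\sqrt r\|\rho-\sigma\|_2$. Hence $\mathcal E\le\frac12\sqrt{re_*}$, and coverage follows from (1), (4) and (6).

Conversely, $\|\rho-\sigma\|_2\le2\|\sqrt\rho-\sqrt\sigma\|_2$ gives $e_*\le8\mathcal E$. Under (b), Appendix C.1 shows that $\mathcal E$ and $\delta_n$ vanish in probability. So do $\bar e$, $\kappa$ and the width. □

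## D Optimal rates

### D.1 Proof of Theorem 5.3

**Upper bound.** Apply Lemma B.2 with $g(k)=\min(1,r/k)$. The resulting partition has $\mathcal E\le4\Phi$ throughout $\mathcal L$. Since $\gamma_r\le(1+\log r)g$, it also has $\Omega_r\le4(1+\log r)\Phi$. Use (1), (4) and $\Phi\ge1/n$.

**Parametric lower bound.** Take two prompt-independent Bernoulli generators with orthogonal features and parameters $1/4$ and $1/4+c/\sqrt n$. Le Cam's two-point method gives risk at least $c'/\sqrt n$.

For the remaining term we place the moment-matching priors of Wu & Yang (2016) and Jiao et al. (2015) on separated clusters.

**Clusters.** Since $n^{-1/2}\le a_i\le1$, there is a dyadic $a\in[1/(2\sqrt n),1]$ for which $I=\{i:a\le a_i<2a\}$ satisfies $|I|a^2\ge cn\Phi/\ell$. Every $i\in I$ has $N_i(a/2)<k:=4r/a^2$.

Put $t=a/(4+2\log_2n)$ and grow balls as in Awerbuch (1985). Choose a remaining point of $I$. Take the least integer $m\ge0$ for which its ball of radius $(m+1)t$ contains at most twice as many remaining points as its ball of radius $mt$. Then $m\le\log_2n$. Keep the remaining points of the inner ball as a cluster, remove those of the outer ball, and repeat.

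The clusters are more than $t$ apart and contain at least half of $I$. For a cluster $Z$, define $g_Z(j)=(1-2d(j,Z)/t)_+$ on all prompts. These functions have disjoint supports. Each support lies within $a/2$ of a point of $I$, so it has at most $k$ points. Also $m_*:=\sum_{Z,j}g_Z(j)^2\ge|I|/2$.

**Generators.** Set $\theta=c_0a^2/(r\ell^3)$, with $c_0$ a small universal constant fixed below. Use orthonormal symbols $0,\dots,r-1$ and parameters $V_{Z,x}\in[0,1]$. At a prompt $j$ in the support of $g_Z$, assign weight one to symbol $0$ and weight

$$q_{j,x}=\theta g_Z(j)^2V_{Z,x}$$

to each symbol $x\ge1$. At other prompts put $q_{j,x}=0$. Normalise the weights to obtain $Q_j$.

The vectors of square-root weights have norm at least one. They are $4\sqrt{\theta r}/t$-Lipschitz in $j$. Normalisation is 1-Lipschitz on such vectors, so $Q\in\mathcal L$ when $c_0$ is small.

Let $\eta(v)=-v\log v$. Its best uniform approximation on $[0,1]$ by polynomials of degree $J$ has error at least $c/J^2$ (Timan, 1963; see Wu & Yang, 2016). By duality, there are probability laws $\mu_0,\mu_1$ on $[0,1]$ whose first $J$ moments agree and which satisfy $\int\eta\,d(\mu_1-\mu_0)\ge c/J^2$. The two priors draw all $V_{Z,x}$ independently from $\mu_0$ or from $\mu_1$. Take $J=\lceil C_1\ell\rceil$.

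**Indistinguishability.** Give the observer independent Poisson counts whose means are $10\ell$ times the weights. Except with probability $ne^{-10\ell}<0.01$, every prompt has a positive total count. Selecting one counted symbol uniformly then reproduces the original experiment.

The totals over each pair $(Z,x)$ are sufficient for the parameters. Each is Poisson with mean $\lambda_ZV_{Z,x}$, where $\lambda_Z\le10\ell\theta k\le1$. Expanding the Poisson probabilities in powers of $V$ bounds the distance between the two mixtures of one total by $\sum_{p>J}2^p/p!$. There are at most $nr$ totals. For a large universal $C_1$, the two mixture laws of the original sample are therefore within total variation $0.1$.

**Separation of the targets.** With $T_j=\sum_xq_{j,x}$,

$$S(\rho_j)=\log(1+T_j)+\frac{\sum_x\eta(q_{j,x})}{1+T_j}.$$

Define $H^\sharp=n^{-1}\sum_{j,x}(q_{j,x}+\eta(q_{j,x}))$. Since $T_j\le\theta rg_Z(j)^2$ and $\eta(q_{j,x})\le\eta(\theta)$,

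$$|H(Q)-H^\sharp|\le\frac{m_*}n(\theta r)^2\big(1+\log(1/\theta)\big).\tag{19}$$

The identity $\eta(uv)=u\eta(v)+v\eta(u)$ and equality of first moments show that the prior means of $H^\sharp$ differ by

$$\Delta\ge\frac{c\,\theta(r-1)m_*}{nJ^2}.$$

Because $1/\theta\le4nr\ell^3/c_0$, the right side of (19) is at most $Cc_0(1+\log(1/c_0))\Delta$. Fix $c_0$ so that this is at most $\Delta/8$. Then $\Delta\ge ca^2|I|/(n\ell^5)\ge c\Phi/\ell^6$.

Each independent parameter $V_{Z,x}$ contributes to $nH^\sharp$ a term in $[0,C\theta\ell|\operatorname{supp}g_Z|]$. Under either prior,

$$\operatorname{Var}H^\sharp\le Cr\theta^2\ell^2k/n\le C/n.$$

Suppose $\Delta\ge C_2/\sqrt n$ for a large $C_2$. By Chebyshev's inequality, $H(Q)$ lies within $\Delta/4$ of the corresponding mean of $H^\sharp$ with probability at least $0.9$. Thresholding an estimator at the midpoint gives a test whose error probabilities sum to at least $0.9$. The two probabilities of an estimation error of at least $\Delta/4$ therefore sum to at least $0.7$, and the risk is at least $c\Delta$.

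If $\Delta<C_2/\sqrt n$, the parametric bound already gives the claim. □

### D.2 Proof of Theorem 5.4

Condition on the prompts, and let $Q^{(k)}$ be the $k$th deterministic generator. Put $m_i=D^{-1}\sum_jW_{ij}|Y_i-Y_j|^2$. Equation (6) with $r_0=1$ gives

$$b_L(Q^{(k)})\ge\frac1n\sum_{i,j}W_{ij}\sin^2\big(Y_i^{(k)}-Y_j^{(k)}\big).$$

Using $\sin^2x\ge x^2/2$ on $[-1,1]$ and (5),

$$\frac1D\sum_kb_L(Q^{(k)})+|b_L(U_2)|\ge\frac1n\sum_i\Big(\frac{m_i}2+\frac{\Omega_{2,i}}{16}\Big).\tag{20}$$

Let $u=n^{-1/(D+2)}/5$, and let $N_i$ count the prompts within $u\sqrt D$ of $Y_i$. If $m_i<u^2/2$, this ball carries at least half of row $i$ of $W$. Lemma B.1 then gives $\Omega_{2,i}\ge1/(256N_i)$. Each summand in (20) is therefore at least $c\min(u^2,1/N_i)$.

The ball has volume at most $(\sqrt{2\pi e}\,u)^D\le n^{-D/(D+2)}$. Hence $\mathbb EN_i\le2n^{2/(D+2)}$, and $N_i\le4n^{2/(D+2)}$ with probability at least one half. Take expectations in (20). For each of these generators $H(Q)=H_{\rm post}$ at every design, so Jensen's inequality converts the bias bound into the stated risk bound. □
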